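# The price of eliminating feedback from functional networks with one regulating signal

Claude

*Autonomous unpublished manuscript*

**Abstract** Functional networks escape the curse of dimensionality only if their black-box nodes have few inputs. We ask whether this advantage survives when the stationary response of a system with feedback is described by a hierarchical network. We consider systems with an algebraic mechanistic part and arbitrary analytic black boxes which all read one scalar signal. Let $m$ be the least number of algebraic combinations of the inputs which determine this signal. We prove that every exact hierarchical model of a non-algebraic readout, built from any number of algebraic nodes and smooth black boxes, contains a black box with at least $m-1$ inputs. Unless the signal has an algebraic infinitesimal symmetry, exactly $m$ inputs are needed. No genericity is assumed. For balance equations $g_0(y)+x_1g_1(y)+\dots+x_ng_n(y)=0$ whose coefficients are linearly independent and trace a non-algebraic projective curve, we determine the exact number in all cases. This answers the smooth analogue of Hilbert's 13th problem for these transcendental equations.

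## 1 Introduction

Models in drug research and biotechnology have to cover many input variables with few experiments. Functional networks, as described by Schuppert [1], meet this demand by connecting mechanistic sub-models with small black boxes. For a tree, the dimension of the data set needed for identification is the largest number of inputs of a black box [1, 2].

Biological regulation, however, relies on feedback. In [1], hierarchical and non-hierarchical networks are both studied through stationary data, but by separate methods. Since stationary data carry no time ordering, one may hope to replace a loop by a larger hierarchical network whose black boxes are still small. Sometimes this works: the loop $e^y=x_1+x_2y$ is solved by the exponential and Lambert's function, which have one input each. How many inputs must the black boxes have in general? We have not found this question treated in the literature.

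Its ancestor is Hilbert's 13th problem [3], on solving $y^7+x_1y^3+x_2y^2+x_3y+1=0$ by functions of two variables. For continuous black boxes there is no obstruction, by Kolmogorov's theorem [4]. For smooth ones, the counting arguments of Hilbert and Vitushkin show that non-representable functions exist [5]. Ostrowski [6] admitted algebraic nodes with any number of inputs, as we do. He excluded univariate black boxes for a function which satisfies no algebraic partial differential equation. Stepanova [7] and Beloshapka [8] found non-representable functions among the solutions of linear equations with constant coefficients; in [8] these form a residual set. Constraints for fixed topologies are derived in [9, 10], and Asai [9] excludes one particular topology for equations of Hilbert's type.

These results do not decide the question for a given loop. Its response satisfies many differential equations, its only freedom consists of a few functions of one variable, and all topologies have to be excluded at once.

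We will first show that a hierarchical network cannot compute the signal of a loop in parts, so that a single black box has to resolve it. We will then show that this black box can save at most one input, and only by using a symmetry. Finally, we determine all symmetric balance equations.

Several tools are borrowed. Locating the decisive step in a tower of differential fields is familiar from irreducibility proofs such as [11]. Vector fields annihilating the arguments of a node are used in [8]. Section 3 adapts the separate algebraicity arguments of [12, 13], using abstract derivations in the manner of Ax [14].

## 2 Hierarchical models of networks with one feedback signal

Functions are holomorphic unless stated otherwise, and real-analytic data are complexified. All statements are local. We shrink domains freely and move base points off finitely many proper analytic subsets. A function is *algebraic* if it satisfies a non-trivial polynomial equation together with its variables. Derivatives, compositions and local inverses of algebraic maps are algebraic, as are their restrictions to affine subspaces.

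Let $x=(x_1,\dots,x_n)$ be the inputs. The *signal* $y(x)$ is a non-constant solution of

$$H\bigl(x,y,g_1(y),\dots,g_l(y)\bigr)=0, \tag{1}$$

along which the total $y$-derivative of the left side does not vanish. The mechanistic part $H$ is algebraic, and the black boxes $g_i$ are arbitrary. A *readout* $z(x)$ is an algebraic function of $x$, $y$ and the $g_i(y)$. Examples of (1) are:

- the balance of a metabolite $y$, with enzyme levels $x_i$ and unknown rate laws $g_i$;
- the free concentration of a drug which binds to several partners with unknown isotherms;
- a cascade with mass-action kinetics which is closed by one unknown feedback law.

**Definition 1** A *hierarchical model* of $z$ is a finite sequence of functions of $x$ on some open set, called nodes, which ends with $z$. Each node is either *mechanistic*, that is, an algebraic function of any number of inputs and earlier nodes, or a *black box*, that is, an arbitrary function of some of them. We write $d(z)$ for the least $d$ such that $z$ has a model whose black boxes have at most $d$ arguments.

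Thus size and depth are unrestricted, and inputs and nodes may be reused.

**Definition 2** The *effective dimension* $m$ is the least number such that $y=Y(a_1(x),\dots,a_m(x))$ with algebraic functions $a_i$ and an arbitrary function $Y$. A *symmetry* of $y$ is a vector field $V=\sum V_i(x)\partial_{x_i}$ with algebraic coefficients such that $Vy$ is a non-zero function of $y$.

**Theorem 1 (Feedback-Elimination Theorem)** *For every readout $z$ of (1) which is not an algebraic function of $x$,*

$$m-1\le d(z)\le m .$$

*If $y$ has no symmetry, then $d(z)=m$. For real-analytic data, the lower bounds also hold for hierarchical models with $C^\infty$ black boxes.*

**Remark** The upper bound is attained by computing the $a_i$ mechanistically and using $Y$ as a black box. The theorem says that no hierarchical decomposition improves on this model by more than one input.

The proof occupies the next four sections.

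## 3 First step: pinned families of algebraic maps

Let $\Sigma$ and $U$ be polydiscs, and let $\mathcal M$ be the field of meromorphic functions on $\Sigma$. The following fact is classical.

**Lemma 1** *A holomorphic function $f(\sigma,u)$ on $\Sigma\times U$ is algebraic in $u$ for every $\sigma$ if and only if it is algebraic over $\mathcal M(u)$.*

*Proof* Form the matrix whose columns contain the Taylor coefficients, with respect to $u$, of the monomials $u^\mu f^k$ up to a given degree. The columns are dependent at $\sigma$ exactly if all maximal minors vanish at $\sigma$. They are dependent over $\mathcal M$ exactly if these minors vanish identically. Since $\Sigma$ is not a countable union of proper analytic subsets, the claim follows. □

A *pinned family* is a holomorphic map $\alpha(\sigma,u)$ which is algebraic in $u$ for every $\sigma$, and for which $\alpha(\sigma,u^0)$ is independent of $\sigma$ for some $u^0$. The dependence on $\sigma$ may be transcendental.

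**Lemma 2** *Let a pinned family $\alpha$ take its values in a connected, locally closed complex submanifold $W$ of an affine space. Let $A$ be the Zariski closure of its image. Then $\dim A\le\dim W$, and equality implies $W\subset A$.*

*Proof* Translate so that $u^0=0$ and $\alpha(\sigma,0)=0$. The entries of $\alpha$ are then series in $\mathcal M[[u]]$ without constant term. Let $\mathcal D$ consist of the derivations $\partial_{u_i}$ and of all $\mathbb C$-derivations of $\mathcal M$, acting coefficientwise. Because there is no constant term, each coefficient of $F\circ\alpha$, for a power series $F$, is a polynomial in finitely many coefficients of $\alpha$. Hence the chain rule

$$D(F\circ\alpha)=dF(\alpha)\cdot D\alpha \tag{2}$$

holds for all $D\in\mathcal D$.

The variety $A$ is irreducible with function field $\mathbb C(\alpha)$. By Lemma 1, $\alpha$ is algebraic over a field $\mathbb C(\mu_1,\dots,\mu_k,u)$ with algebraically independent $\mu_i\in\mathcal M$. Every $\mathbb C$-derivation of $\mathbb C(\alpha)$ is therefore the restriction of a combination of the $\partial_{\mu_i}$ and $\partial_{u_i}$, with coefficients in the fraction field of $\mathcal M[[u]]$. These derivations extend to members of $\mathcal D$.

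Let $\zeta$ be a polynomial vector field tangent to $A$. Then $\zeta(\alpha)$ is a combination of the vectors $D\alpha$. By (2), $F\circ\alpha=0$ implies $(\zeta F)\circ\alpha=0$, and this can be iterated.

Let $F$ run through local equations of $W$ at $0$. Choose $u$ near $0$ and $\sigma$ such that $\alpha(\sigma,u)$ is a smooth point of $A$. The fields $\zeta$ span the tangent space there, so $F|_A$ vanishes to infinite order. Thus an open piece of $A$ lies in $W$. This gives the inequality. In the case of equality the piece is open in $W$, and the identity theorem gives $W\subset A$. □

## 4 Second step: the signal cannot be computed in parts

By (1), each level set $\ell_\lambda=\{y=\lambda\}$ is a piece of an algebraic hypersurface. Write these sets as graphs and apply Lemma 1. The minimal polynomial gives an equation

$$P(p(\lambda),x)=0\ \text{ on }\ell_\lambda,\qquad P(p,x)=\sum_{|\mu|\le\delta}p_\mu x^\mu ,$$

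with a holomorphic coefficient vector $p(\lambda)$, one entry of which we normalise to $1$. The linear system for the coefficients has corank one over the meromorphic functions of $\lambda$, and hence for general $\lambda$. So $P(p(\lambda),\cdot)$ is the only normalised polynomial of degree at most $\delta$ which vanishes on $\ell_\lambda$. By minimality its gradient does not vanish identically there. We may thus assume

$$\nabla_xP(p(y),x)=-P(p'(y),x)\,\nabla y\ne0 . \tag{3}$$

Replacing $y$ by a non-constant function of $y$ changes neither $m$ nor the existence of a symmetry. We therefore let $\lambda$ itself be an entry of $p(\lambda)$. In this section and the next we assume that $p(y)$ is not algebraic over $\mathbb C(x)$. This holds whenever $m\ge2$.

**Definition 3** A field $E$ of meromorphic functions of $x$ is *blind* if it contains $\mathbb C(x)$, is closed under partial derivatives, and $p(y)$ is not algebraic over $E$.

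Let $j(\lambda)$ be any finite list of functions of $\lambda$ which contains $p(\lambda)$. Let $J$ be the Zariski closure of the curve $j$. For $q\in J$ we write $P(q,x)$, using the $p$-entries of $q$.

**Proposition 1** *Over every blind field $E$, the list $j(y)$ has transcendence degree $\dim J-1$.*

*Proof* Choose entries $u=(u_1,\dots,u_w)$ of $j$, one of them from $p$, such that $u(y)$ is a transcendence basis of $E(j(y))$ over $E$. Fix a general point $x^0$, and put $\lambda^0=y(x^0)$, $u^0=u(\lambda^0)$ and $j^0=j(\lambda^0)$.

Regard $u$ also as a list of independent variables, ranging over a polydisc $U$ around $u^0$. We call $\{u=u(y(x))\}$ *the graph*. The implicit function theorem, applied to minimal polynomials, gives a holomorphic map $\gamma(x,u)$ which is algebraic over $E(u)$ and equals $j(y)$ on the graph. Its $u$-entries are $u$. We will often use the following rule.

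(T) *A holomorphic function of $(x,u)$ which is algebraic over $E(u)$ and vanishes on the graph is zero.*

Indeed, otherwise it would satisfy an equation over $E[u]$ with non-zero constant term. That term would vanish on the graph, contradicting the independence of $u(y)$.

By (T), $\gamma$ maps into $J$, and $P(\gamma(x,u),x)=0$. Put

$$N(x,u)=(\nabla_xP)(\gamma(x,u),x)\neq0 .$$

On the graph, the chain rule shows that each row of $\partial_x\gamma$ is a multiple of $\nabla y$, hence of $N$ by (3). By (T), each row is a multiple of $N$ everywhere. Differentiating $P(\gamma,x)=0$ shows that $\partial_x\gamma$ vanishes nowhere. So $\gamma$ has constant rank $w+1$. Its image is a manifold $W\subset J$ which contains the curve $j$ near $j^0$.

Now restrict $\gamma$ to $\ell\times U$, where $\ell=\ell_{\lambda^0}$. This is a pinned family, since $\gamma(x,u^0)=j^0$ for $x\in\ell$. Its generic rank is still $w+1$. For otherwise it would be independent of $x\in\ell$, and each polynomial $P(\gamma(x^0,u),\cdot)$ would vanish on $\ell$. By uniqueness the $p$-entries of $\gamma(x^0,u)$ would be constant, although one of them is a coordinate $u_i$.

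The Zariski closure of $\gamma(\ell\times U)$ therefore contains $W$, and so equals $J$. Lemma 2 gives $\dim J=w+1$. □

The field $\mathbb C(x)$ is blind too, so $u(y)$ is also a transcendence basis over $\mathbb C(x)$. From now on we take $\gamma$ algebraic in all variables. Rule (T) remains valid for $E$, and the other properties of $\gamma$ are unchanged. For general $x^0$, the manifold $W$ is a neighbourhood of $j^0$ in $J$.

**Lemma 3** *For general $x$, the vectors $N(x,u)$, $u\in U$, span a space of dimension $m$. Moreover, $m$ is the dimension of the span of $y_{x_1},\dots,y_{x_n}$ over the algebraic functions of $x$.*

*Proof* Call the two dimensions $m'$ and $m''$. Choose $u^1,\dots,u^{m'}$ such that the $N(x,u^i)$ are independent. Let $a_i(x)$ be an entry of $\gamma(x,u^i)$ with non-zero gradient. These gradients span the same space as all $N(x,u)$, which contains $\nabla y$. So $y$ is a function of the $a_i$, and $m\le m'$.

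The chain rule gives $m''\le m$. Finally, there are $n-m''$ independent algebraic vector fields $X$ with $Xy=0$. By (3) and (T) they satisfy $X\cdot N=0$, so $m'\le m''$. □

## 5 Third step: the black box which resolves the loop

**Proposition 2** *Let $E$ be blind, and let $p(y)$ be algebraic over $E(c)$ for a finite list $c$ of meromorphic functions. Let $X_1,\dots,X_e$, $e\ge1$, be vector fields with coefficients in $E$ such that $X_ic=0$ and $X_iy\ne0$. Then $y$ has a symmetry. Moreover, for a suitable list $j$ and all $x$ in an open set, the functions $u\mapsto X_i(x)\cdot N(x,u)$ are proportional to each other.*

*Proof* Let $X$ denote any of the $X_i$.

*(i) A vector field on $W$.* The function $y$ is an entry of $p(y)$, and $p^{(r+1)}(y)=X(p^{(r)}(y))/Xy$. Since $E(c)$ is closed under $X$, all $p^{(r)}(y)$ are algebraic over $E(c)$. By Proposition 1, the transcendence degree of $(p,p',\dots,p^{(r)})$ over $\mathbb C$ is bounded in $r$. Let $j$ be this list for an $r$ at which the degree is maximal.

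Then $j'$ is algebraic over $\mathbb C(j)$. So there is an algebraic map $\xi$ on $W$ with $\xi(j)=j'$. By (T) it is tangent to $W$, and its $\lambda$-entry is $1$. The curve $j$ is one of its trajectories. We take $W$ to be a flow box for $\xi$.

By (3), the hypersurfaces

$$Z_x=\{q\in W: P(q,x)=0\}$$

are transversal to $\xi$. They are parametrised by $\gamma(x,\cdot)$. Write $\xi P$ for the derivative of $P(\cdot,x)$ along $\xi$, and put

$$\nu(x,u)=-\frac{N(x,u)}{(\xi P)(\gamma(x,u),x)} .$$

This vector is algebraic and equals $\nabla y$ on the graph. We choose neighbourhoods on which no $X_i\cdot\nu$ vanishes.

*(ii) Rigidity.* Let $S\subset W\times W$ be the manifold of pairs lying on a common trajectory. It has dimension $w+2$, and its Zariski closure has larger dimension. Otherwise the second point of a pair would be an algebraic function of the first point and of its own $\lambda$-entry. Fixing the first point at $j^0$ would make the curve $j$ algebraic, contrary to $\dim J=w+1\ge2$.

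By Lemma 2, the image of a pinned family in $S$ thus has a Zariski closure of dimension at most $w+1$. This yields:

(R) *If $(\alpha,\beta)$ is a pinned family with values in $S$, and the image of $\alpha$ is Zariski dense in $J$, then $\beta$ is algebraic over $\mathbb C(\alpha)$.*

*(iii) Transport along $X$ is algebraic.* Let $\Phi_t$ be the flow of $X$. Let $\eta(t,x,u)$ be the point at which the trajectory through $\gamma(x,u)$ meets $Z_{\Phi_t(x)}$. Differentiating $P(\eta,\Phi_t(x))=0$ gives

$$\partial_t\eta=-\frac{X(\Phi_t(x))\cdot(\nabla_xP)(\eta,\Phi_t(x))}{(\xi P)(\eta,\Phi_t(x))}\;\xi(\eta),\qquad \eta|_{t=0}=\gamma . \tag{4}$$

Hence all Taylor coefficients of $\eta$ with respect to $t$ are algebraic over $E(u)$. On the graph, $\eta=j(y(\Phi_t(x)))$. We claim that $\eta$ is algebraic in $u$ for each fixed $(t,x)$.

Let $f$ be an entry of $j(y)$, and $\eta_f$ the corresponding entry of $\eta$. There is a relation $\sum_{\mu,k}b_{\mu k}c^\mu f^k=0$ with $b_{\mu k}\in E$, in which some coefficient $b=\sum_\mu b_{\mu k_0}c^\mu$ is non-zero. Since $c$ is invariant under the flow,

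$$\sum_{\mu,k}(b_{\mu k}\circ\Phi_t)\,c^\mu\,(f\circ\Phi_t)^k=0 . \tag{5}$$

Let $\mathcal F$ be the field of meromorphic functions of $x$ which are algebraic over $E(u(y))$. Choose an $\mathcal F$-linear map $\pi$ from the field of all meromorphic functions to $\mathcal F$ with $\pi(b)\ne0$. The Taylor coefficients of $b_{\mu k}\circ\Phi_t$ and $f\circ\Phi_t$ lie in $\mathcal F$. Applying $\pi$ coefficientwise shows that (5) also holds with $\pi(c^\mu)$ in place of $c^\mu$.

For general $x^0$, each $\pi(c^\mu)$ is the restriction to the graph of a holomorphic function $C_\mu(x,u)$ which is algebraic over $E(u)$. Rule (T), applied to each power of $t$, gives

$$\sum_{\mu,k}b_{\mu k}(\Phi_t(x))\,C_\mu(x,u)\,\eta_f(t,x,u)^k=0 .$$

The coefficient of $\eta_f^{k_0}$ is non-zero because $\pi(b)\ne0$. Lemma 1, with parameters $(t,x)$, proves the claim.

*(iv) All transports have the same velocity field.* Let $t(x,\varepsilon)$ be the time at which $y(\Phi_t(x))=y(x)+\varepsilon$, and put

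$$\beta_\varepsilon(x,u)=\eta(t(x,\varepsilon),x,u).$$

Fix $\varepsilon$ and a level $\lambda$ near $\lambda^0$. On $\ell_\lambda\times U$, the pair $(\gamma,\beta_\varepsilon)$ is algebraic in $u$ by (iii). At $u=u(\lambda)$ it has the constant value $(j(\lambda),j(\lambda+\varepsilon))$. So it is a pinned family in $S$.

Choose $(x^1,u^1)\in\ell\times U$ at which $\gamma|_{\ell\times U}$ has rank $w+1$, and put $q^1=\gamma(x^1,u^1)$. The map $(x,u)\mapsto(y(x),\gamma(x,u))$ is a submersion at this point. In particular, $\gamma(\ell_\lambda\times U)$ is Zariski dense in $J$, and (R) applies. Near $(x^1,u^1)$ we obtain

$$\beta_\varepsilon(x,u)=f_{\lambda,\varepsilon}(\gamma(x,u))\qquad(x\in\ell_\lambda).$$

The maps $f_{\lambda,\varepsilon}$ are defined near $q^1$ and depend holomorphically on $(\lambda,\varepsilon)$. Each is algebraic and preserves every trajectory, and $f_{\lambda,0}$ is the identity. By (4), the velocity $\partial_\varepsilon f_{\lambda,\varepsilon}|_{\varepsilon=0}$ at the point $\gamma(x,u)$ equals

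$$\frac{X(x)\cdot\nu(x,u)}{(Xy)(x)}\;\xi\neq0 . \tag{6}$$

Let $f_\varepsilon$ and $\tilde f_\varepsilon$ be two such families, for any two levels and any two of the fields $X_i$. Both move $q^1$ along the same trajectory with non-zero speed. After reparametrising the second family, $\tilde f_\varepsilon(q^1)=f_\varepsilon(q^1)$. Then

$$(\varepsilon,q)\mapsto\bigl(q,\ \tilde f_\varepsilon^{-1}(f_\varepsilon(q))\bigr)$$

is a pinned family in $S$, where $q$ ranges over an algebraic chart of $W$. By (R), its second component is algebraic over $\mathbb C(q)$ and so does not depend on $\varepsilon$. Thus the two families coincide.

All velocities (6) are therefore constant multiples of one field $\varphi\xi$. The function $\varphi$ is algebraic by Lemma 1, since algebraicity over $\mathcal M(q)$ is preserved by differentiation in $\varepsilon$. Near $(x^1,u^1)$ this gives

$$X_i(x)\cdot\nu(x,u)=\kappa_i(x)\,\varphi(\gamma(x,u)) \tag{7}$$

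with non-vanishing functions $\kappa_i$. The asserted proportionality follows, for all $u\in U$ by the identity theorem.

*(v) The symmetry.* Consider the equations $V\cdot\nu(x,u)=\varphi(\gamma(x,u))$, one for each $u$ near $u^1$. They form a linear system for $V$ whose coefficients are algebraic functions of $x$. By (7), $X_1/\kappa_1$ is a solution. So there is a solution $V$ with algebraic entries.

The differential of $V\cdot\nu$ vanishes on the kernel of $d\gamma$ for $u$ near $u^1$, and hence for all $u\in U$. Each set $\ell_\lambda\times\{u(\lambda)\}$ lies in a fibre of $\gamma$, and $V\cdot\nu=Vy$ there. Thus $Vy$ is a function of $y$. It is non-zero by (T). □

## 6 Fourth step: counting the inputs

*Proof of Theorem 1* The upper bound was noted in Section 2. If $m=1$, then $d(z)=1$ because $z$ is not algebraic. Let $m\ge2$, and take a model of $z$ whose black boxes have at most $d$ arguments. Let $E_k$ be the differential field generated over $\mathbb C(x)$ by its first $k$ nodes.

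The field $E_0$ is blind, but the last field is not. To see this, let $j$ contain $p$, the original signal and all $g_i$. The readout $z$ is algebraic over $\mathbb C(x,j(y))$ and transcendental over $\mathbb C(x)$. Adjoining it therefore lowers the transcendence degree of $j(y)$. By Proposition 1, no blind field contains $z$.

Let $E=E_{k-1}$ be the last blind field. Node $k$ is not mechanistic, since such a node gives an algebraic extension. So it has the form $G(s)$, with a list $s$ of at most $d$ elements of $E$. By the chain rule, $p(y)$ is algebraic over $E(c)$, where $c$ consists of finitely many functions $(\partial^\mu G)(s)$.

The vector fields over $E$ which annihilate $s$ have a basis $X_1,\dots,X_e$ with $e\ge n-d$. They also annihilate $c$. By Lemma 3, for general $x$ the linear map

$$v\longmapsto\bigl(u\mapsto v\cdot N(x,u)\bigr),\qquad v\in\mathbb C^n, \tag{8}$$

has a kernel of dimension $n-m$. There are two cases.

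- If all $X_iy$ vanish, then (3) and (T) put every $X_i(x)$ into this kernel. Hence $e\le n-m$ and $d\ge m$.
- Otherwise we change the basis so that no $X_iy$ vanishes. By Proposition 2, $y$ has a symmetry, and (8) has rank one on the span of the $X_i(x)$. Hence $e\le n-m+1$ and $d\ge m-1$.

It remains to treat $C^\infty$ models. We use Seidenberg's embedding theorem [15]: let $K$ be a finitely generated differential field of meromorphic functions on a domain. Then every finitely generated differential field extension of $K$ embeds over $K$ into the meromorphic functions on a subdomain.

Replace the nodes by their Taylor series at one point. Each mechanistic node is then algebraic over the field generated by its arguments. The gradient of each black box lies in the span of the gradients of its arguments. Let $K$ be generated over $\mathbb Q$ by $x$, $z$ and the finitely many coefficients of these algebraic relations. The embedding produces meromorphic nodes with the same relations and the same last node $z$. On a suitable open set they form a holomorphic model with no more arguments per black box. □

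For a single black box, the answer can usually be read off from the mechanistic part alone.

**Corollary 1** *Let (1) have the form $g(y)=h(x,y)$, with $h$ algebraic and $g$ not algebraic. Then $m$ is the dimension of the span of the gradients $\nabla_xh(x,\lambda)$, for general $x$ and varying $\lambda$. If $g$ satisfies no algebraic differential equation of first order, then $d(y)=m$.*

*Proof* The signal is not algebraic, since otherwise $g$ would be. So an algebraic function of $(x,\lambda)$ which vanishes for $\lambda=y(x)$ is zero. As $(g'(y)-h_y)\nabla y=\nabla_xh$, the first claim follows from the second formula of Lemma 3, which is trivial for $m=1$.

Let $m\ge2$, and suppose that $V$ is a symmetry with $Vy=\varphi(y)$. Then

$$h_y+\frac{V\cdot\nabla_xh}{\varphi(y)}=g'(y). \tag{9}$$

The vectors $\nabla_xh$ and $\nabla_xh_y$ are independent, since otherwise the direction of $\nabla_xh(x,\lambda)$ would not depend on $\lambda$. Choose $X$, algebraic over $\mathbb C(x,y)$, with $X\cdot\nabla_xh=0$ and $X\cdot\nabla_xh_y\ne0$. Then $Xy=0$. Applying $X$ to (9) shows that $\varphi(y)$ is algebraic over $\mathbb C(x,y)$, and so is $g'(y)$.

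Thus $\mathbb C(x,y,g(y),g'(y))$ has transcendence degree $n+1$. Some $n-1$ of the $x_i$ are coordinates on the level sets, and hence algebraically independent over the functions of $y$. So $y$, $g$ and $g'$ are algebraically dependent, which is a first-order equation for $g$. □

## 7 Fifth step: balance equations and Hilbert's 13th problem

We now consider the balance equation

$$g_0(y)+x_1g_1(y)+\dots+x_ng_n(y)=0,\qquad n\ge2, \tag{10}$$

with linearly independent functions $g_i$.

**Definition 4** Equation (10) is *transcendental* if the curve $[g_0:\dots:g_n]$ in $\mathbb P^n$ lies on no algebraic curve. It is *of exponential type* if $g_i(y)=\rho(y)\,\psi_i(\theta(y))$ for some functions $\rho$ and $\theta$, where $\psi_0,\dots,\psi_n$ is a fundamental system of a linear differential equation with constant coefficients.

**Theorem 2 (Classification of balance equations)** *Let (10) be transcendental. Then $d(y)=n-1$ if (10) is of exponential type, and $d(y)=n$ otherwise.*

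*Proof* The level sets are hyperplanes, and $p=(p_0,\dots,p_n)$ is proportional to $(g_0,\dots,g_n)$. The Zariski closure $B\subset\mathbb P^n$ of the curve has dimension at least two and lies in no hyperplane. In particular, $p(y)$ is not algebraic over $\mathbb C(x)$.

Over the algebraic closure of $\mathbb C(x)$, let $B_x$ be the section of $B$ by the generic hyperplane $p_0+\sum x_ip_i=0$. For an irreducible variety with the two properties of $B$, such a section is irreducible and spans the hyperplane [16, Proposition 18.10]. By Proposition 1, $p(y)$ is a generic point of $B_x$. So $p_1(y),\dots,p_n(y)$ are linearly independent over the algebraic functions. By (3) and Lemma 3, $m=n$. In particular, $y$ is not algebraic.

*A symmetry forces exponential type.* Let $Vy=\varphi(y)$. By (3), on $\ell_\lambda$ we have

$$\sum_{i\ge1}p_i(\lambda)V_i(x)=-\varphi(\lambda)\,P(p'(\lambda),x).$$

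The right side is affine in $x$. Hence the quadratic form $\sum p_i\,d^2V_i$ vanishes on the kernel of the linear form $\sum p_i\,dx_i$, and is divisible by it. This closed condition holds at the generic point $p(y)$, and so on all of $B_x$.

The linear form is non-zero at every point of $B_x$. The quotient is therefore a regular map from the irreducible projective variety $B_x$ to the space of linear forms, and must be constant. Since $B_x$ spans the hyperplane, there are functions $\mu_k(x)$ with

$$\partial_k\partial_rV_i=\mu_k\delta_{ir}+\mu_r\delta_{ik}.$$

For $k\ne r$, equality of mixed third derivatives gives $\partial_r\mu_r=0$ and $2\partial_r\mu_k=\partial_k\mu_r$. Exchanging $k$ and $r$ shows that all $\mu_k$ are constant. Thus $V_i$ is the sum of $x_i\sum_k\mu_kx_k$ and an affine function, and $V$ generates a group of projective transformations.

This group permutes the level hyperplanes. With $\theta'=1/\varphi$, it follows that $(g_0,\dots,g_n)$ is proportional to $e^{\theta(y)M}v$ for a constant matrix $M$ and a constant vector $v$. The $n+1$ entries of $e^{\theta M}v$ are linearly independent. They solve the equation of order $n+1$ given by the characteristic polynomial of $M$. So (10) is of exponential type.

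*Exponential type saves one input.* In this case (10) reads

$$\sum_{\omega,r}a_{\omega r}(x)\,\theta^re^{\omega\theta}=0,$$

with $n+1$ non-zero affine coefficients $a_{\omega r}$. At least two exponents $\omega\ne\omega'$ occur, since otherwise the curve would be algebraic. Let $a$ and $a'$ be the coefficients of the highest powers of $\theta$ which accompany them. Substitute

$$\theta=\tilde\theta+\frac{\log(a'/a)}{\omega-\omega'} .$$

The equation keeps its form, and these two coefficients become equal. After division by their common value, $n-1$ coefficients remain. They are computed by mechanistic nodes, logarithms and exponentials, and $\tilde\theta$ is a function of them. Hence $d(y)\le n-1$.

Theorem 1 now gives both assertions. □

**Corollary 2** *Let $G$ be analytic and not algebraic, and suppose that $G'(y)$ is not a rational function of $y$ and $G(y)$. Then a non-constant simple root of*

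$$G(y)+x_1y^3+x_2y^2+x_3y+1=0$$

*is on no open set a finite superposition of algebraic functions and analytic functions of two variables. For real data, $C^\infty$ functions of two variables do not suffice either.*

*Proof* The equation is transcendental. For an equation of exponential type, the $\theta$-derivatives of the ratios $g_i/g_n$ are quadratic polynomials in these ratios. Here the ratios are $(G+1)/y$, $y^2$ and $y$, so $G'$ would be rational in $y$ and $G$. Theorem 2 gives $d(y)=3$. □

**Notes**

a. Corollary 2 applies to the sine, the error function and the gamma function. The same argument gives $d=2$ for Kepler's equation $y-x_1\sin y=x_2$. Lambert's equation $e^y=x_1+x_2y$ is of exponential type and has $d=1$.

b. If the loop of Corollary 1 is retained, one dose-response curve along which $y$ varies identifies the black box on the range of the signal, through $g(y)=h(x,y)$. A hierarchical model of the same response needs a black box with at least $m-1$ inputs. For $h=x_1+x_2y+\dots+x_ny^{n-1}$ we have $m=n$, so the gap is unbounded.

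## 8 Conclusion

For an algebraic system whose analytic black boxes read one signal, we have determined the price of eliminating feedback from a non-algebraic readout to within one input. The value is exact when there is no symmetry, and for all transcendental balance equations. In the absence of symmetry, no hierarchical model has smaller black boxes than the one which treats the whole loop as a single black box.

The results concern exact representations with smooth nodes and give no bounds on approximation errors. They say nothing about Hilbert's algebraic equation itself, because algebraic nodes are free in our models. For symmetric loops other than (10), we have not decided between $m-1$ and $m$. Networks whose black boxes read several different signals remain a subject for further research.
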